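# A random-walk criterion for the convergence of Newton-type methods from distant starting points on linear plus periodic equations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study multipoint methods for the real equation $x+p(x)=0$, with $p$ analytic, periodic and nonconstant, started far from the roots. For every method satisfying an explicit regularity condition, $\log|x_n|$ stays within a bounded distance of a random walk, with high probability, until the orbit returns to a large fixed interval. The drift $\lambda$ of the walk is an explicit integral, and is a difference of Mahler measures when $p$ is a trigonometric polynomial. For Newton's method and several standard families of orders three and four, the basin of a simple root has positive lower density if and only if $\lambda\le0$. On Kepler's equation this gives the sharp eccentricity threshold $\sqrt3-1$ for the method of Kou, Li and Wang. We also show that a method which evaluates the function at the Newton point, or at its reflection, can be made contracting at infinity on these equations with no extra evaluation and no loss of order.

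Keywords— *Nonlinear equations, Multipoint methods, Basin of attraction, Random walk, Mahler measure, Kepler's equation*

## 1. INTRODUCTION

Let $x_{n+1}=T(x_n)$ be an iteration for a real equation $f(x)=0$ that uses only values of $f$ and $f'$, and write $u=f(x)/f'(x)$. The basic example is Newton's method (NM),

$$T(x)=x-u. \tag{1}$$

With a second value of $f$, Potra and Pták [18] reach order three (PP):

$$T(x)=x-\frac{f(x)+f(x-u)}{f'(x)}. \tag{2}$$

A second value of $f'$ gives the third-order methods of Weerakoon and Fernando [21] (WF), Frontini and Sormani [10] (MP) and Homeier [11] (HM):

$$T(x)=x-\frac{2f(x)}{f'(x)+f'(x-u)}, \tag{3}$$

$$T(x)=x-\frac{f(x)}{f'(x-u/2)}, \tag{4}$$

$$T(x)=x-\frac{f(x)}2\left(\frac1{f'(x)}+\frac1{f'(x-u)}\right). \tag{5}$$

Kou, Li and Wang [15] use the reflected point $x+u$ (KM):

$$T(x)=z=x-\frac{f(x+u)-f(x)}{f'(x)}. \tag{6}$$

Adapting a construction of Chun [4], Ahmad [1] corrects (6) to a fourth-order family with parameters $a,b$:

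$$T(x)=z-\frac{f(z)}{f'(x)+(6ax+2b)h+3ah^2},\qquad h=\frac{f(x)-f(x-u)}{f'(x)}. \tag{7}$$

The order of a method says nothing about a poor starting point, and robustness is usually judged from single runs. In [1], for instance, $\sin x-x/2=0$ is started from $x_0=13$. There NM, HM and KM are reported to diverge, while WF, MP and two members of (7) converge. Such a run does not separate a property of the method from luck.

Erratic Newton orbits for Kepler's equation were described by Conway [6] and by Charles and Tatum [3], and chaotic subsystems of Newton's method by Saari and Urenko [20]. Kong and Tao [14] showed that gradient descent on a multiscale function can behave stochastically. To our knowledge, no criterion has been proved that decides which of the methods above return from far away on an oscillatory equation.

Here we prove such a criterion for

$$f(x)=x+p(x),\qquad p\ \text{real analytic, }2\pi\text{-periodic and nonconstant}. \tag{8}$$

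Up to constant factors, this class contains Kepler's equation and the test functions $\cos x-x$ and $\sin x-x/2$. Far from the origin, one step multiplies $x$ by a factor that depends on the positions of the nodes modulo $2\pi$. We show that successive factors are almost independent, with errors that can be summed over a whole excursion, even when the drift is zero. The idea of following smooth measures on short intervals and comparing with a random walk comes from the work of Dolgopyat [8] and De Simoi [7] on Fermi acceleration. All statements concern real iterations in exact arithmetic.

Section 2 defines the multiplier of a method. Section 3 proves the criterion and its consequences for the design of methods. Section 4 compares (1)–(7) on test equations.

## 2. ITERATIVE METHODS AND THEIR MULTIPLIERS

Let $f$ be as in (8), and put $V=1+p'$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals over a torus are taken with respect to the uniform probability measure.

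In a multipoint method each node, and finally $T(x)$, is a rational function of $x$ and of the values already computed. The *phase* of a node $y_j$ is $\theta_j=y_j \bmod 2\pi$. Thus $f(y_j)=y_j+p(\theta_j)$ and $f'(y_j)=V(\theta_j)=:v_j$.

An *expression* is a quotient of two polynomials in $x$ whose coefficients are real analytic functions of $\theta=(\theta_0,\dots,\theta_k)\in\mathbb T^{k+1}$. Its degree and leading coefficient refer to its expansion in decreasing powers of $x$.

Suppose that $y_j=Y_j(x,\theta)$ for $0\le j\le k$ and $T=Y(x,\theta)$, where $Y_0=x,Y_1,\dots,Y_k,Y$ are expressions. Usually $T$ itself is counted as the last node, and then $Y=Y_k$. Denominators are left uncancelled, so the step can be carried out wherever none of them vanishes.

**Definition 1:** The method is *regular* for $f$ if there are indices $0=j_0<j_1<\dots<j_r=k$, with $r\ge1$, that have the following properties. Here *block* $\ell$ consists of the indices $j_{\ell-1}<j\le j_\ell$.

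- **(R1)** If $j$ is in block $\ell$, then $Y_j$ has degree 1 and involves only $x,\theta_0,\dots,\theta_{j-1}$. Its leading coefficient $m_j$, and the leading coefficient of its denominator, involve only $\theta_{j_0},\theta_{j_1},\dots,\theta_{j_{\ell-1}}$.
- **(R2)** For each $\ell$, the functions $\partial m_j/\partial\theta_{j_{\ell-1}}$, with $j$ in block $\ell$, are linearly independent over $\mathbb R$.
- **(R3)** $Y-Y_k$ has degree at most 0. Its coefficient $\omega$ at $x^0$, and the leading coefficient of the denominator of $Y$, involve only $\theta_{j_0},\theta_{j_1},\dots,\theta_{j_{r-1}}$.

The *multiplier* is $M=m_k$. The *drift* and the *variance* are

$$\lambda=\int\log|M|,\qquad \sigma^2=\int(\log|M|-\lambda)^2. \tag{9}$$

Both are finite by (10) below. By (R2), $M$ is nonconstant, so $\log|M|$ has no atoms and $\sigma>0$. If $p$ is a trigonometric polynomial, then $M$ is a quotient of trigonometric polynomials and $\lambda$ is the difference of their logarithmic Mahler measures.

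The definition covers the following cases for every $f$ of the form (8). In each, $y_{j_0},\dots,y_{j_{r-1}}$ are the nodes at which $f'$ is evaluated. We write $w=1/v_0$.

**Class I.** Let $y_1=x-u$ and $T=x-uH\big(f(y_1)/f(x)\big)$, where $H$ is rational, $H(0)=H'(0)=1$ and $H(t)\not\equiv1/(1-t)$. This class contains (2) and the fourth-order methods of Ostrowski [17] and King [13]. There is one block, with

$$m_1=t=1-w,\qquad M=1-(1-t)H(t).$$

Since $M$ is nonzero and is $O(t^2)$, it is not affine in $t$. This gives (R2).

**Class II.** Let $y_j=x-f(x)H_j\big(f'(y_0),\dots,f'(y_{j-1})\big)$ and $T=y_k$. Each $H_j$ is rational, is homogeneous of degree $-1$, and depends on its last variable. These methods use one value of $f$ and any number of values of $f'$. They include (1), (3), (4), (5) and Jarratt's method [12]. Each index is a block, and $M=1-H_k(v_0,\dots,v_{k-1})$.

**Methods (6) and (7).** Take one block, with $y_1=x+u$ and $y_2=z$, so that $m_1=1+w$ and $m_2=1-w^2$. This settles (6). For (7) with $a=b=0$, add $y_3=T$, which has $M=(1-w^2)(1-w)$. Condition (R2) holds because these polynomials in $w$ have distinct positive degrees.

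For $(a,b)\ne(0,0)$ we keep $k=2$. The node $x-u$ has phase $2\theta_0-\theta_1$, and $h$ has leading term $w^2x$. Hence the denominator in (7) has leading term $3a(2w^2+w^4)x^2$ if $a\neq0$, and $2bw^2x$ if $a=0$. So (R3) holds, with $\omega=0$ and $\omega=(1-v_0^2)/(2b)$ respectively. In both cases $M=1-w^2$.

## 3. CONVERGENCE ANALYSIS

A *cell* is an interval $[2\pi q,2\pi(q+1)]$ with $q\in\mathbb Z$. The *distance* of an interval means its distance from the origin.

**Theorem 1:** Let $f$ satisfy (8) and let $T$ be regular for $f$. Let $x_0$ be uniformly distributed on a cell at distance $R$. There are $C,\delta>0$, depending only on $f$ and the method, such that the following hold for $R\ge K\ge1$.

**(a)** One can couple $x_0$ with a random walk $S_n$, with $S_0=\log R$ and independent increments distributed as $\log|M|$, so that with probability at least $1-CK^{-\delta}$ the iterates are defined and

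$$\big|\log|x_n|-S_n\big|\le1\quad\text{for all finite } n\le\tau_K:=\inf\{n:S_n\le\log K\}.$$

**(b)** If $\lambda>0$, then $|x_n|^{1/n}\to\exp\lambda$ with probability at least $1-CR^{-\delta}$.

**(c)** If $\lambda\le0$, then the orbit enters $[-K,K]$ with probability at least $1-CK^{-\delta}$. If moreover $E$ is an open set with $T^{-1}(E)\subset E$ that meets all but finitely many cells, then $\liminf_{R\to\infty}\mathbb P(x_0\in E)>0$.

**(d)** Let $N$ be the first $n$ with $|x_n|\le\log R$, and let $R\to\infty$. If $\lambda<0$, then $N/\log R\to1/|\lambda|$ in probability. If $\lambda=0$, then $N/(\log R)^2\to(\sigma Z)^{-2}$ in distribution, where $Z$ is standard normal.

**Proof:**

Throughout, $R$ is large. The number $\varepsilon>0$ is chosen small in terms of the exponents already obtained. The constants $C,c>0$ that occur in exponents do not depend on $\varepsilon$.

*Step 1: Two elementary estimates.* In a finite-dimensional space of real analytic functions on a torus,

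$$\operatorname{meas}\{|P|<t\}\le Ct^{c}\qquad\text{uniformly for }P\text{ of norm one}. \tag{10}$$

Indeed, at each point some directional derivative of $P$ of finite order is nonzero, and this persists for nearby points and functions. In one variable, $|P^{(n)}|\ge A$ on an interval, with $n\ge1$, gives the standard bound $C_n(t/A)^{1/n}$. Fubini's theorem and compactness give (10).

Next, let $g$ be an expression with leading term $g_d(\theta)x^d$. Let $Q$ be a nonzero analytic function, some power of which is divisible by the leading coefficient of the denominator of $g$. Where $|x|=R+O(1)$ and $|Q(\theta)|\ge cR^{-\varepsilon}$, division gives

$$g=g_d(\theta)x^d+O(R^{d-1+C\varepsilon}), \tag{11}$$

and likewise for longer expansions. On this set the coefficients are bounded and Lipschitz, with constants $O(R^{C\varepsilon})$. If the numerator of $g_d$ also divides $Q$, then $|g|\ge R^{d-C\varepsilon}$.

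*Step 2: The speeds of the nodes.* Differentiation along $x\mapsto(x,\theta(x))$ acts on expressions as

$$D=\partial_x+\sum_j(DY_j)\,\partial_{\theta_j}.$$

By (R1) this is a recursive definition, starting from $DY_0=1$. We regard the index 0 as block 0. The denominators produced by $D$ are products of the original ones.

We claim that $\deg DY_j=\ell$ for $j$ in block $\ell$. Let $G_j$ be the coefficient of $x^\ell$ in $DY_j$. It involves only $\theta_0,\dots,\theta_{j-1}$, and $G_0=1$.

Assume the claim for indices below $j$. On expressions involving only those phases and only blocks up to $\ell'$, the operator $D$ raises the degree by at most $\ell'$. Write $Y_j=xm_j+\beta_j+(\text{degree}\le-1)$. Then $\deg DY_j\le \ell$, and

$$G_j=G_{j_{\ell-1}}\frac{\partial m_j}{\partial\theta_{j_{\ell-1}}}+\sum_{j_{\ell-1}<i<j}G_i\frac{\partial\beta_j}{\partial\theta_i}.$$

For almost all values of the phases of earlier blocks, (R1) shows that every term is smooth in the phases of block $\ell$. Since $G_i$ does not involve $\theta_i$, the sum has mean zero over these phases. The first term does not involve them, and it is nonzero by (R2). Hence $G_j\ne0$, which proves the claim.

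By (R3), $\deg D(Y-Y_k)\le r-1$. So $DY$ has leading term $G_kx^r$, and $\deg D^2Y\le2r$.

*Step 3: Equidistribution.* Put $\vartheta(x)=(\theta_0,\dots,\theta_{k-1},T(x)\bmod2\pi)$. Any undefined phase is given the value 0. Let $\|F\|$ be the sum of the supremum of $|F|$ and its Lipschitz constant. We show that there is $\gamma\in(0,\frac12]$ such that

$$\left|\frac1{2\pi}\int_\Gamma F(\vartheta(x))\,dx-\int F\right|\le C\|F\|R^{-\gamma} \tag{12}$$

for every interval $\Gamma$ of length $2\pi$ at distance $R$.

We prove the corresponding estimate for $(\theta_0,\theta_1,\dots,\theta_{j_\ell})$ by induction on $\ell$. For $\ell=0$ the error is zero. Assume it, with exponent $\gamma_0$, for $s=(\theta_0,\theta_1,\dots,\theta_{j_{\ell-1}})$.

Let $Q(s)$ be the product of the numerator of $G_{j_{\ell-1}}$ and the leading coefficients of the denominators of $Y_1,\dots,Y_{j_\ell}$. If $\ell=r$, include that of $Y$ as well. If one of these denominators vanishes at a point of $\Gamma$, consider the first that does. Its leading coefficient is $O(1/R)$ there and is continuous nearby. Therefore

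$$Q(s(x))=O(1/R)\ \text{ near every point at which one of these denominators vanishes.} \tag{13}$$

Put $\psi_j=xm_j(s)$ for $j$ in block $\ell$. For a nonzero integer vector $n$, let $\Psi=\sum n_j\psi_j$ and write

$$\sum n_j\,\frac{\partial m_j}{\partial\theta_{j_{\ell-1}}}=|n|\frac{P_n}{Q^2}.$$

The analytic functions $P_n$ lie in a fixed finite-dimensional space. By (R2), their norms are bounded above and away from zero.

Choose a cutoff $0\le\chi(s)\le1$ with $\|\chi\|\le CR^\varepsilon$ that equals 0 where $|QP_n|\le R^{-\varepsilon}$ and 1 where $|QP_n|\ge2R^{-\varepsilon}$. By (10) and the induction hypothesis,

$$\int_\Gamma(1-\chi(s))\,dx=O(R^{-c\varepsilon}+R^{\varepsilon-\gamma_0}).$$

The expression $D\Psi$ involves only $x$ and $s$. So on the support of $\chi$, Steps 1 and 2 give

$$|\Psi'|\ge|n|R^{\ell-C\varepsilon},\qquad|\Psi''|\le|n|R^{2\ell-1+C\varepsilon},\qquad|s'|\le R^{\ell-1+C\varepsilon}.$$

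For a Lipschitz function $\varphi$, it follows from this and (13) that $\chi(s)\varphi(s)/\Psi'$, extended by zero, is Lipschitz on $\Gamma$. Both it and its derivative are $O(\|\varphi\|R^{-1+C\varepsilon})$. Integrating by parts and fixing $\varepsilon$, we obtain $\gamma_1>0$ such that

$$\int_\Gamma\varphi(s)\exp(\mathrm i\Psi)\,dx=O(\|\varphi\|R^{-\gamma_1})\qquad\text{uniformly in }n\ne0 .$$

Now replace a function $F(s,\psi)$ by its Fejér mean of degree $L$ in $\psi$. The uniform error is $O(\|F\|L^{-1/2})$. The zero mode is covered by the induction hypothesis, and the other modes contribute $O(\|F\|L^kR^{-\gamma_1})$. Taking $L$ to be a small power of $R$ proves an estimate of the form (12) for $(s,\psi\bmod 2\pi)$.

To pass from $\psi$ to the true phases, define $\Phi_s(\psi)=(\tilde\theta_j)$ recursively on block $\ell$ by

$$\tilde\theta_j=\psi_j+\beta_j(s,\tilde\theta_{j_{\ell-1}+1},\dots,\tilde\theta_{j-1}).$$

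This triangular map preserves the uniform measure. Take a new $\varepsilon$. Where $|Q|\ge R^{-\varepsilon}$, the map has Lipschitz constant $O(R^{C\varepsilon})$ in $(s,\psi)$, and $\theta_j=\tilde\theta_j+O(R^{-1+C\varepsilon})$.

Let $\chi$ now be the cutoff defined with $Q$ in place of $QP_n$. Apply the estimate just proved to $\chi(s)F(s,\Phi_s(\psi))$, whose integral is $\int\chi F$, and remove the cutoff as before. For small $\varepsilon$ this completes the induction. In the last block, replacing $\beta_k$ by $\beta_k+\omega$ replaces $\theta_k$ by $T(x) \bmod 2\pi$. This proves (12).

*Step 4: One step on a short interval.* Put $\eta=\gamma/4$. Call a closed interval $I$ at distance $R$ *standard* if $R^{-\eta}\le|I|\le R^{-\eta/4}$.

Apply (12) to $F(\vartheta_1,\dots,\vartheta_k)$ times a cutoff in $\theta_0$ that equals 1 on $I$ and falls to 0 within $R^{-2\eta}$, and divide by $|I|$. By Kantorovich–Rubinstein duality we obtain:

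**(E)** If $x$ is uniform on a standard interval, then $(\vartheta_1,\dots,\vartheta_k)(x)$ can be coupled with a uniform point of $\mathbb T^k$ at expected distance $O(R^{-\eta})$.

From now on, let $Q_0$ be the product of the leading coefficients of the denominators of $Y_1,\dots,Y_k,Y$ and the numerators of $M$ and $G_{j_{r-1}}\partial M/\partial\theta_{j_{r-1}}$. Let $Q$ be $Q_0$ times the numerator of $G_k$. Then $Q_0$ involves no phase of block $r$, and $Q$ does not involve $\theta_k$.

Fix $\varepsilon$ small in terms of $\eta$. Call a point $x^*$ of a standard interval $I$ *good* if $|Q(\vartheta(x^*))|\ge2R^{-\varepsilon}$. As in (13), the step is defined at such a point. A good point has two properties.

**(G1)** Let $x^*\in J\subset I$, where $J$ is a closed interval with $\frac12R^{-r-\eta/2}\le|J|\le R^{-r-\eta/2}$. Then $T$ maps $J$ diffeomorphically onto a standard interval, and $\max_J|T'|\le(1+R^{-\eta/4})\min_J|T'|$. The distance $R'$ of $T(J)$ satisfies

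$$R^{1-C\varepsilon}\le R'\le R^{1+C\varepsilon},\qquad\log R'=\log R+\log|M(\vartheta(x^*))|+O(R^{-1/2}).$$

Indeed, while $|Q|\ge R^{-\varepsilon}$ the phases move with speed at most $R^{r+C\varepsilon}$. They therefore move by at most $R^{-\eta/2+C\varepsilon}$, and by continuity $|Q|\ge R^{-\varepsilon}$ on all of $J$. Steps 1 and 2 give

$$R^{r-C\varepsilon}\le|T'|\le R^{r+C\varepsilon},\qquad|T''|\le R^{2r+C\varepsilon},\qquad T=xM+O(R^{C\varepsilon})$$

on $J$, with $R^{-C\varepsilon}\le|M|\le R^{C\varepsilon}$. All the assertions follow.

**(G2)** $I$ contains an interval $J'$ on which $T$ is smooth and $|T'|\le R^{r+1}$, and whose image contains a cell at distance between $R^{1/2}$ and $R^2$.

To see this, take $J'\subset I$ of length $R^{1-r-2\eta}$ with endpoint $x^*$. The phases in $Q_0$ move with speed at most $R^{r-1+C\varepsilon}$, so the same argument gives $|Q_0|\ge cR^{-\varepsilon}$ on $J'$. Hence no denominator vanishes there, and $|T'|\le R^{r+C\varepsilon}$. The function $xM$ has modulus between $R^{1-C\varepsilon}$ and $R^{1+C\varepsilon}$, and its derivative has modulus at least $R^{r-C\varepsilon}$. So $T=xM+O(R^{C\varepsilon})$ varies by at least $R^{1-2\eta-C\varepsilon}>4\pi$.

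*Step 5: An occupation bound.* For each $\delta>0$, uniformly in $R\ge K$,

$$\mathbb E\sum_{n<\tau_K}\exp(-\delta S_n)\le CK^{-\delta}. \tag{14}$$

The renewal measures of the ascending and descending ladder heights give bounded mass to unit intervals. Cut the path at its descending ladder epochs. By the duality lemma [9, XII.2], the expected occupation measure of each piece, relative to its starting point, is the ascending renewal measure.

A visit before $\tau_K$ to $[\log K+m,\log K+m+1)$ belongs to a piece that starts in $(\log K,\log K+m+1)$. The expected number of such pieces is $O(m+1)$, and so is the expected number of such visits. Summing over $m\ge0$ gives (14).

*Step 6: Proof of (a).* We may assume that $K$ is large. We construct random standard intervals $I_n$ at distances $R_n$, increasing $\sigma$-fields $\mathcal F_n$, and points $\Theta^n\in\mathbb T^{k+1}$ with $\Theta_0^{n+1}=\Theta^n_k$. We set $S_{n+1}=S_n+\log|M(\Theta^n)|$. The construction may be *killed* at some step. While it is alive and $n\le\tau_K$, it will satisfy:

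1. Given $\mathcal F_n$, the point $x_n$ is uniform on $I_n$.
2. Modulo $2\pi$, all of $I_n$ lies within $R_n^{-\eta/8}$ of $\Theta^n_0$.
3. $|\log R_n-S_n|\le\frac14+\sum_{i<n}\exp(-\delta S_i)\le\frac12$.

To start, cut the initial cell into equal standard intervals and let $I_0$ be the one containing $x_0$. Let $\Theta_0^0$ be the phase of a fresh uniform point of $I_0$. Let $\mathcal F_0$ be generated by $I_0$ and $\Theta^0_0$.

Suppose that the construction is alive at a time $n<\tau_K$. Cut $I_n$ into equal pieces of a length allowed in (G1), and let $J_n$ be the piece containing $x_n$. Draw a fresh uniform point $x^*$ of $J_n$. Given $\mathcal F_n$, this point is uniform on $I_n$.

By (E), using only $\mathcal F_n$, $x^*$ and fresh randomness, we can draw $(\Theta^n_1,\dots,\Theta^n_k)$ uniform and independent of $\mathcal F_n$, at conditional expected distance $O(R_n^{-\eta})$ from $(\vartheta_1,\dots,\vartheta_k)(x^*)$. Given all these choices, $x_n$ is still uniform on $J_n$. Kill the construction if

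- (i) this distance exceeds $R_n^{-\eta/2}$, or
- (ii) $|Q(\Theta^n)|<\exp(-\varepsilon S_n/2)$, or
- (iii) $\sum_{i\le n}\exp(-\delta S_i)>\frac14$.

Otherwise $\vartheta(x^*)$ is within $2R_n^{-\eta/8}$ of $\Theta^n$, so $x^*$ is good. In that case

- (iv) kill the construction with probability $1-|T'(x_n)|/\max_{J_n}|T'|$.

Let $\mathcal F_{n+1}$ be generated by $\mathcal F_n$, $J_n$, $x^*$, $\Theta^n$ and the indicator of survival. On survival put $I_{n+1}=T(J_n)$.

The survival probability in (iv) cancels the Jacobian of $T$, so property 1 holds at time $n+1$. Property 2 follows from (i) and (G1). Property 3 follows from (iii) and (G1) when $\delta$ is small, because

$$\log|M(\vartheta(x^*))|=\log|M(\Theta^n)|+O(R_n^{-\eta/8+C\varepsilon}).$$

After killing, or from time $\tau_K$ on, draw all new coordinates independently and uniformly. Then $\Theta^0_0$ and the $\Theta^n_j$ with $n\ge0$ and $1\le j\le k$ are independent and uniform. Since $M$ does not involve $\theta_k$, the increments of $S_n$ are independent with the required law. For the same reason $\Theta^n$ is independent of $S_0,\dots,S_n$.

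Given $\mathcal F_n$, causes (i) and (iv) have probability $O(R_n^{-\eta/4})$. By (10) and independence, cause (ii) occurs at time $n$ with probability at most $C\,\mathbb E[\mathbf 1_{n<\tau_K}\exp(-c\varepsilon S_n)]$. By Markov's inequality, the probability that (iii) ever occurs is at most four times the left side of (14). For small $\delta$, (14) therefore bounds the total probability of killing by $CK^{-\delta}$. Property 3 now gives (a).

*Step 7: Proof of (b), (c) and (d).* Let $\lambda>0$. By (10), $\int|M|^{-\kappa}$ is finite for $\kappa$ near 0, and its derivative at 0 is $-\lambda$. Hence $\exp(-\kappa S_n)$ is a supermartingale for some $\kappa>0$, and $\mathbb P(\tau_K<\infty)\le(K/R)^\kappa$. Take $K=\sqrt R$. Then (a) and the strong law of large numbers give (b), after decreasing $\delta$.

Let $\lambda\le0$. Then $\tau_K$ is almost surely finite, and (a) with $K/3$ in place of $K$ gives the first assertion of (c).

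For the second, fix $K$ so large that the probability of killing is at most $\frac12$ and $E$ meets every cell at distance at least $K$. Let $R>K^3$, and let $\nu$ be the first time at which the construction is alive and $R_\nu\le K^3$. If there is no killing, then $1\le\nu\le\tau_K$, and (G1) gives $R_\nu\ge K^2$. Thus $\nu<\tau_K$, step $\nu$ succeeds, and $I_\nu$ contains a good point.

Consequently the event that $\nu<\infty$, $R_\nu\ge K^2$ and $I_\nu$ contains a good point has probability at least $\frac12$. This event belongs to $\mathcal F_\nu$. Each of the finitely many cells at distance between $K$ and $K^6$ meets $E$ in measure at least some $c_0>0$. On our event, (G2) and $T^{-1}(E)\subset E$ give $|I_\nu\cap E|\ge c_0K^{-3(r+1)}$. By property 1,

$$\mathbb P(x_0\in E)\ge\tfrac12c_0K^{-3(r+1)}.$$

This bound does not depend on $R$, so (c) follows.

Finally, put $K=\log R$. By (a) at level $K/3$, we have $\tau_{3K}\le N\le\tau_{K/3}$ with probability tending to 1. If $\lambda<0$, the law of large numbers gives the stated limit for both bounds. If $\lambda=0$, Donsker's theorem shows that both, divided by $(\log R)^2$, converge in distribution to the time at which a Brownian motion of variance $\sigma^2$ first reaches $-1$. That time has the law of $(\sigma Z)^{-2}$. ∎

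We now pass to convergence to a root. The *basin* of a root $\alpha$ consists of the points whose orbit reaches $\alpha$ or converges to it. The density of a set $E$ refers to $|E\cap[-X,X]|/(2X)$ as $X\to\infty$.

**Theorem 2:** Let $\alpha$ be a simple root of a function (8), and let $T$ be one of the methods (1)–(7) or a method of Class I. If $\lambda\le0$, the basin of $\alpha$ has positive lower density. If $\lambda>0$, it has density zero, and the orbits from a set of density one tend to infinity in modulus.

**Proof:**

The case $\lambda>0$ follows from Theorem 1(b). These methods converge locally at simple roots, so the basin is open and contains its preimage. By Theorem 1(c), it is enough to solve $T(x)=\alpha$ in every distant cell.

The analytic function $V-1=p'$ is nonzero and has mean zero, so it changes sign at some $\theta^*$. Take a small closed arc $A$ about $\theta^*$ on which $V$ is strictly monotone and exceeds $\frac12$. As $\theta_0$ crosses $A$ within a distant cell, the points

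$$x-u=x(1-w)+O(1),\qquad z=x(1-w^2)+O(1)$$

vary continuously between large values of opposite signs. So each takes the value $\alpha$. For (1) and Class I, $x-u=\alpha$ implies $T(x)=\alpha$. For (6) and (7), $z=\alpha$ implies $T(x)=\alpha$, since the leading coefficient of the denominator in (7) does not vanish on $A$.

For (3)–(5), the multiplier $M(v_0,v_1)$ is continuous for positive arguments, and $M(1,v_1)$ has the sign of $v_1-1$. Restrict $\theta_0$ to a smaller closed arc about $\theta^*$ on which $M$ keeps these opposite signs when $\theta_1$ is at the ends of $A$. Along this arc $y_1$ moves continuously by at least $cR$. Hence on some subinterval $\theta_1$ crosses $A$ from end to end without leaving it. There $T=xM+O(1)$ is continuous and takes the value $\alpha$.

If $\theta^*$ is an endpoint of the cells, translate all cells by a fixed amount so that it is interior. The proof of Theorem 1 is unchanged by such a translation. ∎

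The next result shows that the divergent case occurs even for strictly increasing functions.

**Theorem 3:** For $0<\rho<1$ let

$$f_\rho(x)=x+2\sum_{n\ge1}\frac{\rho^n\sin nx}{n},\qquad\text{so that}\qquad f_\rho'(x)=\frac{1-\rho^2}{1-2\rho\cos x+\rho^2}>0 .$$

Let $T$ be one of (1)–(7), a method of Class II, or a method of Class I with $H(\infty)\ne0$, the value $\infty$ being allowed. For all $\rho$ close to 1, the method diverges exponentially on $f_\rho$ from a set of density one. For Newton's method this happens exactly when $\rho>(\sqrt5-1)/2$.

**Proof:**

Put $w_j=1/v_j=B\big(\frac{1+\rho^2}{2\rho}-\cos\theta_j\big)$, where $B=2\rho/(1-\rho^2)$. Let $P$ be a nonzero polynomial of total degree $n$ in the $w_j$. As $\rho\to1$, $B^{-n}P$ converges, in a fixed finite-dimensional space, to a nonzero trigonometric polynomial. By (10), $\int\log|P|=n\log B+O(1)$.

By Section 2, each multiplier in question is a rational function of the $w_j$ whose numerator has larger degree than its denominator. Hence $\lambda\to+\infty$, and Theorem 1(b) applies.

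For Newton's method $M=B(\cos\theta_0-\rho)$, so Jensen's formula gives $\lambda=\log\big(\rho/(1-\rho^2)\big)$. Theorem 2 gives the threshold. ∎

So within Class II no number of derivative values prevents divergence. A second value of $f$ is enough to prevent it.

**Theorem 4:** Let $T$ have integer order $q\ge2$ at simple roots. Suppose that it evaluates $f(x)$, $f'(x)$ and $f(y)$, where $y=x-u$ or $y=x+u$. Put

$$\zeta=x-\frac{f(x)(y-x)}{f(y)-f(x)},\qquad\widetilde T=\zeta+(x-\zeta)\,\phi\!\left(\frac{T-\zeta}{x-\zeta}\right),\qquad\phi(t)=\frac{t}{1+(2t)^{2q}} .$$

Then $\widetilde T$ uses the same evaluations and has order at least $q$. If $|f(x)-x|\le L$ and $|f'|\le L$ on $\mathbb R$, then $|\widetilde T(x)|\le\frac12|x|+\frac32(L+4L^2)$ for all large $|x|$ at which the step is defined. In particular, every orbit that remains defined enters a fixed bounded interval within $O(\log(2+|x_0|))$ steps.

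**Proof:**

Near a simple root $\alpha$, both $\zeta-\alpha$ and $T-\alpha$ are $O((x-\alpha)^2)$. So the argument of $\phi$ is $O(x-\alpha)$, and $\widetilde T-T=O((x-\alpha)^{2q+2})$.

For large $|x|$ we have $|y-x|\ge|f(x)|/L$. The slope $\Delta$ of the secant therefore satisfies $|\Delta-1|\le2L^2/|f(x)|\le\frac12$. Hence

$$|\zeta|=\left|x-f(x)+f(x)\frac{\Delta-1}{\Delta}\right|\le L+4L^2 .$$

Since $|\phi|\le\frac12$ on $\mathbb R$, the bound follows. ∎

Theorem 4 applies to (7). It also applies to the Kung–Traub methods [16] with one derivative and $n\ge3$ evaluations, whose order $2^{n-1}$ is maximal without memory [5].

## 4. EXAMPLES

We compute the drift for

$$f(x)=x-e\sin x-\mu,\qquad e>0,\quad\mu\in\mathbb R,$$

which is Kepler's equation when $e<1$. Two test functions of [1] reduce to this case:

$$f_4(x)=\cos x-x\quad(e=1),\qquad f_6(x)=\sin x-\frac x2\quad(e=2).$$

Indeed, a shift of phase does not change (9). Multiplying $f$ by a nonzero constant leaves (1)–(6) unchanged and only rescales $(a,b)$ in (7).

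Here $V=1-e\cos\theta$. For real $t$, Jensen's formula gives

$$\int\log|V-t|=\log\frac e2+g(t),\qquad g(t)=\operatorname{arccosh}\max\left(1,\frac{|t-1|}e\right). \tag{15}$$

This evaluates every drift in Table 1 except that of WF. For HM we use the factorization

$$M=\frac{(v_0-\frac12)\big(v_1-\frac{v_0}{2v_0-1}\big)}{v_0v_1}.$$

For $e\ge1$ we have $g(0)=g(\frac12)=0$, while $V/(2V-1)$ is unbounded. So the drift of HM is then positive.

For WF, put $P=2\cos\theta_0+2\cos\theta_1$, so that $M=P/(P-4/e)$. Let $\mathfrak m(t)=\int\log|P+t|$, the Mahler measure studied by Boyd [2]. By Jensen's formula $\mathfrak m(0)=0$ and $\mathfrak m(t)>0$ for $t>0$. Hence $\lambda=-\mathfrak m(4/e)<0$ for every $e$. It is known that $\mathfrak m(4)=4\mathcal G/\pi$, where $\mathcal G$ is Catalan's constant [2]. Rogers and Zudilin [19, Theorem 2] proved that $\mathfrak m(2)=6L(\mathcal E,2)/\pi^2$, where $\mathcal E$ is an elliptic curve of conductor 24.

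**Table 1: Multipliers and drifts for $x-e\sin x-\mu$**

| Method | $M$ | $\lambda$ | $\lambda$ for $f_4$ | $\lambda$ for $f_6$ |
|---|---|---|---|---|
| NM | $1-1/v_0$ | $-g(0)$ | $0$ | $0$ |
| PP | $(1-1/v_0)^2$ | $-2g(0)$ | $0$ | $0$ |
| WF | $1-2/(v_0+v_1)$ | $-\mathfrak m(4/e)$ | $-4\mathcal G/\pi$ | $-6L(\mathcal E,2)/\pi^2$ |
| MP | $1-1/v_1$ | $-g(0)$ | $0$ | $0$ |
| HM | $1-\frac12(1/v_0+1/v_1)$ | $g(\frac12)-2g(0)+\int g\big(\frac V{2V-1}\big)$ | $>0$ | $>0$ |
| KM, and (7) with $(a,b)\ne(0,0)$ | $1-1/v_0^2$ | $g(-1)-2g(0)$ | $\log(2+\sqrt3)$ | $0$ |
| (7) with $a=b=0$ | $(1-1/v_0^2)(1-1/v_0)$ | $g(-1)-3g(0)$ | $\log(2+\sqrt3)$ | $0$ |

**Kepler's equation.** For $0<e<1$, the inequality $g(-1)>2g(0)$ means $2/e>2/e^2-1$. By Theorem 2, for KM and for (7) with $(a,b)\neq(0,0)$, the basin of the root has positive lower density if and only if

$$e\le\sqrt3-1 .$$

For $a=b=0$, the inequality $g(-1)>3g(0)$ means $2/e>4/e^3-3/e$, and the threshold is $2/\sqrt5$. In contrast, NM, PP, WF and MP have negative drift for all $e<1$.

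**The function $f_4$.** HM, KM and every member of (7) diverge from a set of density one. NM, PP, WF and MP converge from a set of positive lower density.

**The function $f_6$.** WF has negative drift, and HM diverges from a set of density one. The other methods have zero drift. To find their variances, put

$$\Lambda_\varphi(\theta)=\log|2\cos\theta-2\cos\varphi|=-2\sum_{n\ge1}\frac{\cos n\varphi\,\cos n\theta}n .$$

Parseval's identity gives $\int(\Lambda_\varphi-\Lambda_\psi)^2=\pi|\varphi-\psi|$ for $\varphi,\psi\in[0,\pi]$. In particular, increments over adjacent intervals are orthogonal.

For NM, $\log|M|=\Lambda_{\pi/2}-\Lambda_{\pi/3}$, so $\sigma^2=\pi^2/6$. For KM and both members of (7) tested in [1], $\log|M|=\Lambda_{\pi/2}-2\Lambda_{\pi/3}+\Lambda_0$, so $\sigma^2=\pi^2/2$. These three methods therefore have the same limit law for the return time, although their reported runs from $x_0=13$ end differently.

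This example also shows that, when $\lambda\le 0$, the basins need not together have density one. For $f_6$ and an integer $q\ge1$, Newton's map sends $2\pi q+\xi$ to $4\pi q+\xi'$, where

$$\xi'=\frac{2\pi q(1-\cos\xi)+\xi\cos\xi-\sin\xi}{\cos\xi-\frac12}.$$

If $|\xi|\le1/(20q)$, then $|\xi'|\le7q\xi^2\le1/(40q)$. By induction all such points escape to infinity. The map is odd, so the interior of the escaping set meets every distant cell. By Theorem 1(c) and Theorem 2, the escaping set and the basins of all three roots each have positive lower density.

## 5. CONCLUSION

On a linear plus analytic periodic equation, a regular multipoint method started far away follows a random walk in $\log|x|$. For the methods (1)–(7) and Class I, the sign of the drift decides whether the basin of a simple root has positive lower density. The order of convergence does not determine this sign: on $\sin x=x/2$, the third-order methods (3), (4) and (5) have negative, zero and positive drift respectively. A value of $f$ at the Newton point or at its reflection is enough to remove escape to infinity on these equations without lowering the order. We have not proved that the density of a basin exists when $\lambda\le0$, and we have not treated methods that fail Definition 1.

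## 6. REFERENCES

[1] Ahmad, N., A two-parameter fourth-order methods for solving nonlinear equations, Int. J. Adv. Res. Ideas Innov. Technol. 5 (3) (2019).

[2] Boyd, D. W., Mahler's measure and special values of L-functions, Experiment. Math. 7 (1998), 37–82.

[3] Charles, E. D. and Tatum, J. B., The convergence of Newton–Raphson iteration with Kepler's equation, Celestial Mech. Dynam. Astronom. 69 (1998), 357–372.

[4] Chun, C., A two-parameter third-order family of methods for solving nonlinear equations, Appl. Math. Comput. 189 (2007), 1822–1827.

[5] Colbrook, M. J., Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660 (2026).

[6] Conway, B. A., An improved algorithm due to Laguerre for the solution of Kepler's equation, Celestial Mech. 39 (1986), 199–211.

[7] De Simoi, J., Fermi acceleration in anti-integrable limits of the standard map, Comm. Math. Phys. 321 (2013), 703–745.

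[8] Dolgopyat, D., Bouncing balls in non-linear potentials, Discrete Contin. Dyn. Syst. 22 (2008), 165–182.

[9] Feller, W., An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley, New York, 1971.

[10] Frontini, M. and Sormani, E., Some variant of Newton's method with third-order convergence, Appl. Math. Comput. 140 (2003), 419–426.

[11] Homeier, H. H. H., On Newton-type methods with cubic convergence, J. Comput. Appl. Math. 176 (2005), 425–432.

[12] Jarratt, P., Some fourth order multipoint iterative methods for solving equations, Math. Comp. 20 (1966), 434–437.

[13] King, R. F., A family of fourth order methods for nonlinear equations, SIAM J. Numer. Anal. 10 (1973), 876–879.

[14] Kong, L. and Tao, M., Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function, arXiv:2002.06189 (2020).

[15] Kou, J., Li, Y. and Wang, X., A modification of Newton method with third-order convergence, Appl. Math. Comput. 181 (2006), 1106–1111.

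[16] Kung, H. T. and Traub, J. F., Optimal order of one-point and multipoint iteration, J. ACM 21 (1974), 643–651.

[17] Ostrowski, A. M., Solution of Equations in Euclidean and Banach Spaces, Academic Press, New York, 1973.

[18] Potra, F. A. and Pták, V., Nondiscrete Induction and Iterative Processes, Pitman, Boston, 1984.

[19] Rogers, M. and Zudilin, W., From L-series of elliptic curves to Mahler measures, Compos. Math. 148 (2012), 385–414; arXiv:1012.3036.

[20] Saari, D. G. and Urenko, J. B., Newton's method, circle maps, and chaotic motion, Amer. Math. Monthly 91 (1984), 3–17.

[21] Weerakoon, S. and Fernando, T. G. I., A variant of Newton's method with accelerated third-order convergence, Appl. Math. Lett. 13 (2000), 87–93.
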